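\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{+}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\loc}{\mathrm{loc}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[ISS for semilinear parabolic boundary control]{Input-to-state stability for parabolic boundary control: The exact growth condition for classes of dissipative nonlinearities}
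\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study boundary control systems on a Hilbert space whose generator is given by a coercive form. They are perturbed by locally Lipschitz nonlinearities subject to a sign condition and to a bound $\|f(t,x)\|_{-\delta}\le k(\|x\|)\|x\|_{\alpha}$ in fractional norms. For every $q\in[1,\infty]$ we show that all systems in such a class are $L^q$-input-to-state stable (ISS) if and only if the linear part is $L^q$-ISS and an explicit condition links $k$ to the regularity of the boundary operator. We also determine the worst-case gain for large inputs, up to constants. For the heat equation with Dirichlet input and nonlinearities acting on $L^2$, cubic growth is critical: it guarantees $L^q$-ISS for $4<q<\infty$, but not for $q=\infty$. The nonlinearities that prove necessity are nonlocal.
\end{abstract}

\maketitle

\section{Introduction}

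A nonlinearity that produces no energy cannot destabilize a heat equation with homogeneous boundary conditions. One may expect it to be equally harmless when an input acts at the boundary. To test this, take a rod whose end temperatures are prescribed,
\begin{equation}\label{eq:rod}
\left\{\begin{aligned}
\partial_t x&=\partial_\xi^2x+f(x)&&\text{in }(0,1)\times(0,\infty),\\
(x(0,t),x(1,t))&=u(t),&&t>0,\\
x(\cdot,0)&=x_0 .
\end{aligned}\right.
\end{equation}
Here $X=L^2(0,1)$, and $f:X\to X$ is locally Lipschitz with $\Re\langle f(x),x\rangle\le0$. Following Sontag \cite{Son89}, such a system is called \emph{$L^q$-input-to-state stable} ($L^q$-ISS) if its solutions are global and
\begin{equation}\label{eq:iss}
\|x(t)\|\le\beta(\|x_0\|,t)+\gamma\big(\|u\|_{L^q(0,t)}\big)
\end{equation}
for some $\beta\in\mathcal{KL}$ and some \emph{gain} $\gamma\in\mathcal K$. For $f=0$ this holds precisely when $q>4$, see \cite{PS24}. Under the growth bound $\|f(x)\|\lesssim\|x\|+\|x\|^p$, $p\ge1$, Example \ref{ex:dir} will show three kinds of behaviour.
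\begin{itemize}
\item If $p<3$, then \eqref{eq:rod} is $L^q$-ISS for $4<q\le\infty$, with a polynomial gain.
\item If $p=3$, then it is $L^q$-ISS for $4<q<\infty$, but need not be $L^\infty$-ISS.
\item If $p>3$, then for some $f$ an exponentially decaying input produces an exponentially growing state.
\end{itemize}

This is one instance of a result on abstract systems
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
\dot x(t)&=\fA x(t)+f(t,x(t)),&&t>0,\\
\fB x(t)&=u(t),&&t>0,\\
x(0)&=x_0 .
\end{aligned}\right.
\end{equation}
Our starting point is a theorem of Schwenninger \cite[Theorem 3.4]{Sch20}. It assumes that $A=\fA|_{\ker\fB}$ is self-adjoint, that the control operator $B$ is bounded into $X_{-1/2}$, and that $f$ maps $X_{1/2}$ to $X$, is sufficiently regular, grows at most linearly and satisfies a sign condition. The conclusion is $L^q$-ISS for $q\ge2$. The assumption on $B$ admits Neumann inputs and excludes Dirichlet inputs. Three questions arise, of which the first and the last are raised in \cite{Sch20}.
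\begin{enumerate}[label=(\Roman*)]
\item What remains true if $B$ does not map into $X_{-1/2}$?
\item How fast may the nonlinearity grow?
\item Can energy arguments reach every exponent $q$ for which the linear system is $L^q$-ISS?
\end{enumerate}

We answer them for generators given by a coercive, not necessarily symmetric, form, and for the class $\cF_k$ of nonlinearities with a sign condition and growth function $k$ (Definition \ref{def:F}). The roughness of the boundary operator is measured by a function $N$ (Definition \ref{def:N}), which is bounded exactly when $B$ maps into $X_{-1/2}$. Put $\sigma(r)=r/N(k(r))$. The main result, Theorem \ref{thm:main}, states that \eqref{eq:sys} is $L^q$-ISS for all $f\in\cF_k$ if and only if it is $L^q$-ISS for $f=0$ and
\begin{equation}\label{eq:crit}
\int_1^\infty\sigma(r)^q\,\frac{\mathrm{d}r}{r}=\infty\quad\text{if }q<\infty,
\qquad
\lim_{r\to\infty}\sigma(r)=\infty\quad\text{if }q=\infty .
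\end{equation}
The function $\sigma$ also determines the best gain for the class. Thus either of the two hypotheses, $B\in\cL(U,X_{-1/2})$ or linear growth uniformly in time, is enough to transfer ISS from the linear part. The first is necessary if all growth functions are to be allowed. The ISS estimate of \cite[Theorem 3.4]{Sch20} is contained in Theorem \ref{thm:energy}, where it is obtained without a growth bound and, for Neumann inputs, for all $q\ge4/3$.

\subsection{ISS for semilinear parabolic systems --- earlier work}

For linear systems, $L^q$-ISS amounts to exponential stability and $L^q$-admissibility \cite{JNPS18}. Tests for parabolic equations, among them resolvent conditions, are found in \cite{HK07,PS24}. Mironchenko and Schwenninger \cite{MS23} construct coercive quadratic ISS Lyapunov functions for classes of analytic systems and show that their existence forces $L^2$-admissibility. More recently, Bachmann and Mironchenko \cite{BM26} proved that linear $L^\infty$-ISS systems have coercive Lipschitz ISS Lyapunov functions, and Arora, Preu\ss ler and Schwenninger \cite{APS26} proved that they are integral ISS.

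On the semilinear side, the theorem in \cite{Sch20} abstracts an energy argument of Zheng and Zhu \cite{ZZ18} for Robin inputs. Hosfeld, Jacob, Schwenninger and Tucsnak \cite{HJST24} obtain global $L^2$-ISS of bilinear feedback systems under a dissipation condition; in the parabolic case they also work with a self-adjoint generator and the spaces $X_{\pm1/2}$. The papers \cite{Sch20} and \cite{HJST24} are the closest to ours. Rougher control operators are allowed in results of small-gain type, such as \cite[Theorem 3.3]{Sch20} and the work on Lur'e systems \cite{GLO19}, and in the well-posedness theory of \cite{Mir24}. Scalar second-order equations with Dirichlet inputs have been treated by comparison principles \cite{MKK19} and by approximate or generalized Lyapunov functionals \cite{ZZ20,ZZ26}. Our results use neither an order structure nor a small Lipschitz constant. We know of no earlier necessary and sufficient growth condition in this setting.

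\subsection{Notation}

Throughout, $X$ is a complex Hilbert space with norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$, linear in the first argument. The input space $U\neq\{0\}$ is a Banach space, and $\Rp=[0,\infty)$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual comparison functions. We write $(T*g)(t)=\int_0^tT(t-s)g(s)\dd s$. The relation $F\lesssim G$ stands for $F\le CG$ with $C$ independent of the variables in question, and $F\asymp G$ for $F\lesssim G\lesssim F$.

\section{Tools from linear boundary control systems}\label{sec:lin}

\begin{definition}[Coercive boundary control system]\label{def:bcs}
Let $\fA:D(\fA)\subset X\to X$ and $\fB:D(\fA)\to U$ be linear and $A=\fA|_{\ker\fB}$. We call $(\fA,\fB)$ a \emph{coercive boundary control system} if
\begin{enumerate}
\item $-A$ is the operator associated with a bounded sesquilinear form $a$ on a Hilbert space $V$, densely embedded in $X$, with
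\[\Re a(v,v)=\|v\|_V^2\ge\|v\|^2,\qquad v\in V;\]
\item $\fB$ has a right inverse $B_0$ with $B_0,\fA B_0\in\cL(U,X)$.
\end{enumerate}
\end{definition}

Such a system is fixed for the rest of the paper. The constants in (1) are a normalization. Any densely defined closed sectorial form takes this shape once a multiple of the identity is moved from $\fA$ to $f$. For a coercive form one may change the unit of time instead.

Let $H\ge1$ be the self-adjoint operator with $D(H^{1/2})=V$ and $\|H^{1/2}v\|=\|v\|_V$. For $|s|\le\frac12$ let $X_s$ be the associated scale of Hilbert spaces, with norms $\|x\|_s=\|H^sx\|$. Thus $X_{1/2}=V$, $X_{-1/2}=V'$, and $\langle\cdot,\cdot\rangle$ extends to $X_{-s}\times X_s$. If $A$ is self-adjoint, then $H=-A$ and these are the spaces used in \cite{Sch20}.

We recall some standard facts \cite{LM72,Tan79}. The operator $A$ extends to an isomorphism $V\to V'$, and $\|(\mu-A)^{-1}\|_{\cL(V',V)}\le1$ for $\Re\mu\ge0$. It generates a bounded analytic semigroup $T$ on each $X_s$, with $\|T(t)\|_{\cL(X)}\le\ee^{-t}$. For $\Re\mu>0$ put $Y_\mu=-A(\mu-A)^{-1}=I-\mu(\mu-A)^{-1}$. Then
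\begin{equation}\label{eq:smooth}
\|T(t)\|_{\cL(X_r,X_s)}\lesssim t^{r-s},\qquad
\|Y_\mu\|_{\cL(X_s,X_r)}\lesssim|\mu|^{r-s},\qquad -\tfrac12\le r\le s\le\tfrac12 .
\end{equation}
Indeed, for $r,s\in\{\pm\frac12\}$ this follows from the facts just listed, and the other cases follow by interpolation. Finally, let $\cE=C([0,\tau];X)\cap L^2(0,\tau;V)$. By Lions' theorem, if $x_0\in X$ and $g\in L^2(0,\tau;V')$, then $w=T(\cdot)x_0+T*g$ belongs to $\cE$, the function $\|w\|^2$ is absolutely continuous, and
\begin{equation}\label{eq:lions}
\frac12\frac{\mathrm d}{\mathrm dt}\|w\|^2+\|w\|_V^2=\Re\langle g,w\rangle\qquad\text{a.e.}
\end{equation}

After replacing $B_0$ by $B_0-A^{-1}\fA B_0$ we have $\fA B_0=0$. Let $A_{-1}$ and $T_{-1}$ be the extensions of $A$ and $T$ to the extrapolation space $X_{-1}\supset V'$ of $A$, and let $B=-A_{-1}B_0$. Then $\fA=A_{-1}+B\fB$ on $D(\fA)=D(A)+B_0U$. For $\lambda>0$ set
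\[B_\lambda=Y_\lambda B_0=(\lambda-A_{-1})^{-1}B ,\]
so that $y=B_\lambda v$ solves $\fA y=\lambda y$, $\fB y=v$. The response to an input $u$ is
\[(\Phi u)(t)=\int_0^tT_{-1}(t-s)Bu(s)\dd s .\]
We say that $(\fA,\fB)$ is \emph{$L^q$-ISS} if $(\Phi u)(t)\in X$ and
\begin{equation}\label{eq:liniss}
\|(\Phi u)(t)\|\lesssim\|u\|_{L^q(0,t)}\qquad\text{for all }t>0,\ u\in L^q(0,t;U).
\end{equation}
It suffices to check this for smooth $u$, also when $q=\infty$. Indeed, mollification does not increase the $L^q$-norm, the corresponding states converge in $X_{-1}$, and closed balls of $X$ are weakly compact.

From now on we fix exponents $\alpha,\delta$ with
\begin{equation}\label{eq:exp}
0\le\delta\le\alpha\le\tfrac12,\qquad\delta<\tfrac12,\qquad D(\fA)\subset X_\alpha .
\end{equation}
The nonlinearity will map $X_\alpha$ to $X_{-\delta}$, so the inclusion says that it is defined on $D(\fA)$. By the closed graph theorem the inclusion is equivalent to $B_0\in\cL(U,X_\alpha)$. It is no restriction for $\alpha=0$, and for $\alpha=\frac12$ it means $B\in\cL(U,X_{-1/2})$.

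\begin{definition}[Roughness of the boundary operator]\label{def:N}
For $\kappa>0$ let
\[\psi_\kappa(s)=\min\{s^{1/2},\kappa s^\delta\},\qquad N(\kappa)=\|\psi_\kappa(H)B_0\|_{\cL(U,X)} .\]
\end{definition}

The function $N$ is positive and nondecreasing, and $N(\kappa)/\kappa$ is nonincreasing. In particular $N$ is continuous. By monotone convergence, $N$ is bounded if and only if $B_0\in\cL(U,V)$. Every splitting $b=b_1+b_2$ with $b_1\in V$, $b_2\in X_\delta$ satisfies
\begin{equation}\label{eq:split1}
\|\psi_\kappa(H)b\|\le\|b_1\|_V+\kappa\|b_2\|_\delta .
\end{equation}
If $b_1$ is the spectral projection of $b$ for $H$ and the interval $[0,\kappa^{2/(1-2\delta)}]$, then
\begin{equation}\label{eq:split2}
\|\psi_\kappa(H)b\|^2=\|b_1\|_V^2+\kappa^2\|b_2\|_\delta^2 .
\end{equation}
So $\|\psi_\kappa(H)b\|$ is equivalent to Peetre's $K$-functional for the couple $(V,X_\delta)$. In examples, $N$ can be read off from the stationary problem.

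\begin{lemma}\label{lem:theta}
Let $\theta\in(0,1]$ and suppose that
\begin{equation}\label{eq:theta}
\|B_\lambda\|_{\cL(U,X)}\lesssim\lambda^{-\theta}\qquad\text{for large }\lambda .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If $s\in[0,\frac12]$ and $s<\theta$, then $D(\fA)\subset X_s$ and $\|B_\lambda\|_{\cL(U,X_s)}\lesssim\lambda^{s-\theta}$ for $\lambda>0$.
\item The system $(\fA,\fB)$ is $L^q$-ISS for $q>1/\theta$.
\item If $\delta<\theta<\frac12$, then $N(\kappa)\lesssim\kappa^{(1-2\theta)/(1-2\delta)}$ for $\kappa\ge1$. If \eqref{eq:theta} holds with $\asymp$, so does this estimate.
\end{enumerate}
Conversely, $L^q$-ISS with $q<\infty$ implies \eqref{eq:theta} with $\theta=1/q$.
\end{lemma}

\begin{proof}
As $Y_\lambda$ is uniformly bounded on $X$, \eqref{eq:theta} holds for all $\lambda>0$. Let $\|v\|_U\le1$ and $d_\lambda=(B_\lambda-B_{2\lambda})v\in D(A)$. Then $\|d_\lambda\|\lesssim\lambda^{-\theta}$ and $\|Ad_\lambda\|\lesssim\lambda^{1-\theta}$. From $\|d_\lambda\|_V^2\le\|Ad_\lambda\|\|d_\lambda\|$ and interpolation we get $\|d_\lambda\|_s\lesssim\lambda^{s-\theta}$ for $s\in[0,\frac12]$. In $X$ we have
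\[B_\lambda v=\sum_{j\ge0}d_{2^j\lambda},\qquad(B_0-B_\lambda)v=\sum_{j<0}d_{2^j\lambda}.\]
The first series gives (a). If $\theta<\frac12$, the second gives $\|(B_0-B_\lambda)v\|_V\lesssim\lambda^{1/2-\theta}$. With $\kappa=\lambda^{1/2-\delta}$, the upper bound in (c) now follows from \eqref{eq:split1} and (a). For the lower bound, split $B_0v$ as in \eqref{eq:split2} and use \eqref{eq:smooth}:
\[\|B_\lambda v\|\lesssim\lambda^{-1/2}\|b_1\|_V+\lambda^{-\delta}\|b_2\|_\delta\lesssim\lambda^{-1/2}N(\kappa).\]
For (b), write $B=(\lambda-A_{-1})B_\lambda$ with $\lambda=1/t$. This gives $\|T_{-1}(t)B\|_{\cL(U,X)}\lesssim t^{\theta-1}\ee^{-t/2}$, and H\"older's inequality applies. For the converse, insert $u(s)=\ee^{-\lambda(t-s)}v$ in \eqref{eq:liniss}. Then $(\Phi u)(t)=(I-\ee^{-\lambda t}T(t))B_\lambda v$, and we let $t\to\infty$.
\end{proof}

For $q\le2$ the input can be included in the energy balance. Resolvent criteria for $L^q$-ISS in this range are known, see \cite{HK07,PS24}. We need the following form.

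\begin{lemma}\label{lem:energy}
Assume either that $q=2$ and $B\in\cL(U,V')$, or that $q\in[1,2)$ and \eqref{eq:theta} holds with $\theta=1/q$. Then $B\in\cL(U,V')$, the system $(\fA,\fB)$ is $L^q$-ISS, and
\begin{equation}\label{eq:trace}
|\langle Bv,x\rangle|\lesssim\|v\|_U\|x\|_V^{2-2/q}\|x\|^{2/q-1},\qquad v\in U,\ x\in V.
\end{equation}
If $x_0\in X$, $g\in L^2(0,\tau;V')$ and $u\in L^q(0,\tau;U)$, then $T(\cdot)x_0+T*g+\Phi u$ belongs to $\cE$ and satisfies \eqref{eq:lions}, in integrated form, with $g+Bu$ in place of $g$.
\end{lemma}

\begin{proof}
For $q=2$, \eqref{eq:trace} is the assumption. For $q<2$, Lemma \ref{lem:theta}(a) shows that $Bv=(\lambda-A)B_\lambda v\in V'$ and
\[|\langle Bv,x\rangle|\lesssim\big(\lambda^{1-1/q}\|x\|+\lambda^{1/2-1/q}\|x\|_V\big)\|v\|_U .\]
The choice $\lambda=\|x\|_V^2/\|x\|^2$ gives \eqref{eq:trace}. By H\"older's inequality,
\begin{equation}\label{eq:bil}
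\int_0^\tau|\langle Bu,x\rangle|\dd t\lesssim\|u\|_{L^q(0,\tau)}\|x\|_{\cE}
\end{equation}
uniformly in $\tau$. For $u\in L^2(0,\tau;U)$ Lions' theorem applies, and \eqref{eq:lions} with \eqref{eq:bil} yields $\|\Phi u\|_{\cE}\lesssim\|u\|_{L^q(0,\tau)}$. This bound extends to $L^q(0,\tau;U)$ by density. By \eqref{eq:bil}, so does the integrated energy identity.
\end{proof}

If $B$ does not map into $V'$, the state need not lie in $V$. We then subtract a thin boundary layer which carries the input. The idea goes back to Hopf \cite{Hop41}. Producing the corrector by a strongly damped linear equation is a device familiar from stochastic equations \cite{CF94}. The next lemma shows that its cost is measured by $N$.

\begin{lemma}[Boundary layer]\label{lem:layer}
Let $\kappa\ge1$, $\lambda=2\kappa^{2/(1-2\delta)}$, $\omega\in[0,1]$ and $u\in L^2(0,\tau;U)$. Put
\[z(t)=\int_0^t\ee^{-\lambda(t-s)}T_{-1}(t-s)Bu(s)\dd s,\qquad
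Z=\|z\|_\alpha+\kappa\|z\|_\delta+\lambda\|z\|_{-1/2}.\]
Then $z\in L^2(0,\tau;X_\alpha)$, $\Phi u=z+\lambda\,T*z$, and, uniformly in $\kappa,\omega,\tau,u$,
\[\int_0^\tau\ee^{2\omega t}Z(t)^2\dd t\lesssim N(\kappa)^2\int_0^\tau\ee^{2\omega t}\|u(t)\|_U^2\dd t .\]
\end{lemma}

\begin{proof}
The formula for $\Phi u$ holds because $z$ is the mild solution in $X_{-1}$ of $\dot z=A_{-1}z-\lambda z+Bu$, $z(0)=0$. Extend $u$ by zero and let $b(\eta)$ be the Fourier transform of $\ee^{\omega t}B_0u(t)$. The Fourier transform of $\ee^{\omega t}z(t)$, computed in $X_{-1}$, is $Y_\mu b(\eta)$ with $\mu=\lambda-\omega+i\eta$. Here $|\mu|\ge\lambda/2$ and $(\lambda/2)^{1/2-\delta}=\kappa$. Split $b=b_1+b_2$ as in \eqref{eq:split2}. By \eqref{eq:smooth} we have $\|Y_\mu b\|_\alpha\lesssim\|b\|_\alpha$ and
\begin{align*}
\kappa\|Y_\mu b\|_\delta&\lesssim\kappa|\mu|^{\delta-1/2}\|b_1\|_V+\kappa\|b_2\|_\delta\lesssim\|\psi_\kappa(H)b\|,\\
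\lambda\|Y_\mu b\|_{-1/2}&\lesssim\lambda|\mu|^{-1}\|b_1\|_V+\lambda|\mu|^{-1/2-\delta}\|b_2\|_\delta\lesssim\|\psi_\kappa(H)b\|.
\end{align*}
Square, integrate over $\eta$, and apply Plancherel's theorem in the Hilbert spaces $X_s$ to both sides. The claim follows since $\|\psi_\kappa(H)B_0v\|\le N(\kappa)\|v\|_U$, $\|B_0v\|_\alpha\lesssim\|v\|_U$ and $N(\kappa)\ge N(1)>0$.
\end{proof}

\section{ISS for semilinear boundary control systems}\label{sec:semi}

Besides $\alpha$ and $\delta$ as in \eqref{eq:exp}, we fix $m\in[0,1)$. A \emph{growth function} is a continuous nondecreasing map $k:\Rp\to[1,\infty)$.

\begin{definition}[Classes of nonlinearities]\label{def:F}
For a growth function $k$, let $\cF_k$ be the set of all $f:\Rp\times X_\alpha\to X_{-\delta}$ such that
\begin{enumerate}[label=(F\arabic*)]
\item $f$ is continuous, and every point has a neighbourhood on which $f$ is Lipschitz in $x$, uniformly in $t$;
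\item $\Re\langle f(t,x),x\rangle\le m\|x\|_\alpha^2$ for all $(t,x)$;
\item $\|f(t,x)\|_{-\delta}\le k(\|x\|)\|x\|_\alpha$ for all $(t,x)$.
\end{enumerate}
Let $\cF_k^0$ consist of those $f\in\cF_k$ which do not depend on $t$ and extend to a map $X\to X$, of class $C^\infty$ over $\R$, with $\Re\langle f(x),x\rangle\le0$.
\end{definition}

\begin{definition}[Mild solutions and ISS]\label{def:sol}
Let $x_0\in X$ and $u\in L^1_\loc(\Rp;U)$. A \emph{mild solution} of \eqref{eq:sys} on $[0,\tau)$ is a function $x\in C([0,\tau);X)\cap L^2_\loc([0,\tau);X_\alpha)$ such that $f(\cdot,x)\in L^2_\loc([0,\tau);X_{-\delta})$ and
\begin{equation}\label{eq:mild}
x=T(\cdot)x_0+T*f(\cdot,x)+\Phi u .
\end{equation}
It is \emph{regular} if $x\in C([0,\tau);X_\alpha)$. The data $(x_0,u)$ are \emph{regular} if $x_0\in X_\alpha$ and $\Phi u\in C(\Rp;X_\alpha)$. The system $(\fA,\fB,f)$ is \emph{$L^q$-ISS} if the following two properties hold for inputs in $L^q_\loc(\Rp;U)$. All regular data have a unique global regular solution, and there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ such that every mild solution satisfies \eqref{eq:iss} on its interval of existence.
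\end{definition}

All data in $X_\alpha\times W^{1,1}_\loc(\Rp;U)$ are regular, because $\Phi u=B_0u-T(\cdot)B_0u(0)-T*B_0\dot u$ for such $u$. General data in $X\times L^q_\loc(\Rp;U)$ are discussed in Remark \ref{rem:rough}.

\begin{lemma}\label{lem:exist}
Assume (F1) and that, for some growth function $\tilde k$,
\begin{equation}\label{eq:weakgrowth}
\|f(t,x)\|_{-\delta}\le\tilde k(t+\|x\|)(1+\|x\|_\alpha).
\end{equation}
Then regular data have a unique maximal regular solution $x$ on an interval $[0,\tau)$. If $\tau<\infty$, then $\|x\|$ is unbounded on $[0,\tau)$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:mild} is a Volterra equation in $X_\alpha$ with a continuous free term. Its kernel satisfies $\|T(t)\|_{\cL(X_{-\delta},X_\alpha)}\lesssim t^{-\alpha-\delta}$, and $\alpha+\delta<1$. By (F1) and the contraction principle, a solution on $[0,t_0]$, $t_0\ge0$, extends uniquely to a slightly larger interval. Suppose that $\tau<\infty$ and $\|x\|$ is bounded. Then \eqref{eq:weakgrowth} and the singular Gronwall lemma \cite[Lemma 7.1.1]{Hen81} bound $\|x\|_\alpha$, and hence $\|f(\cdot,x)\|_{-\delta}$. So the right-hand side of \eqref{eq:mild} lies in $C([0,\tau];X_\alpha)$, and $x$ can be continued beyond $\tau$. This contradicts maximality.
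\end{proof}

We first treat the case in which the ISS estimate does not depend on the growth of $f$.

\begin{theorem}\label{thm:energy}
Assume either that $q\in[2,\infty]$ and $B\in\cL(U,X_{-1/2})$, or that $q\in[1,2)$ and $(\fA,\fB)$ is $L^q$-ISS. Let $0<\omega<1-m$. There is $C>0$ such that, for every $f$ with (F1) and (F2), every mild solution with $u\in L^q_\loc(\Rp;U)$ satisfies
\begin{equation}\label{eq:lingain}
\|x(t)\|\le\ee^{-\omega t}\|x_0\|+C\|u\|_{L^q(0,t)} .
\end{equation}
If $f$ also satisfies \eqref{eq:weakgrowth}, then $(\fA,\fB,f)$ is $L^q$-ISS.
\end{theorem}

\begin{proof}
Let $r=\min\{q,2\}$. Lemma \ref{lem:energy} applies with exponent $r$; for $r<2$ this uses the last assertion of Lemma \ref{lem:theta}. By (F2), \eqref{eq:trace} and Young's inequality,
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\|x\|^2
&\le-(1-m)\|x\|_V^2+C'\|u\|_U\|x\|_V^{2-2/r}\|x\|^{2/r-1}\\
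&\le-\omega\|x\|^2+C''\|u\|_U^r\|x\|^{2-r}.
\end{align*}
Hence, for $\varepsilon>0$, the derivative of $(\ee^{2\omega t}\|x\|^2+\varepsilon)^{r/2}$ is at most $rC''\ee^{r\omega t}\|u\|_U^r$. Integrating and letting $\varepsilon\to0$ gives
\[\|x(t)\|^r\le\ee^{-r\omega t}\|x_0\|^r+rC''\int_0^t\ee^{-r\omega(t-s)}\|u(s)\|_U^r\dd s .\]
H\"older's inequality yields \eqref{eq:lingain}. The last claim follows from Lemma \ref{lem:exist}.
\end{proof}

\begin{rem}
The hypotheses of \cite[Theorem 3.4]{Sch20} are a special case, with $\alpha=\frac12$, $\delta=0$ and $q\ge2$. There $A\le\omega_A$ is self-adjoint, \eqref{eq:weakgrowth} holds with a factor depending only on $t$, and
\[\langle f(t,x),x\rangle\le-m_1\langle Ax,x\rangle+m_2\|x\|^2,\qquad m_1<1,\quad(1-m_1)\omega_A+m_2<0 .\]
Replace $\fA$ by $\fA-(\omega_A+1)$ and $f(t,x)$ by $f(t,x)+(\omega_A+1)x$. This changes neither $B$ nor the solutions. The new system is coercive, and (F2) holds with $m=\max\{0,\,m_1,\,1+(1-m_1)\omega_A+m_2\}<1$.
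\end{rem}

We now drop the assumption on $B$. For a growth function $k$ set
\[\sigma(r)=\frac{r}{N(k(r))},\qquad r\ge0 .\]
This function is continuous and positive for $r>0$. Moreover, $\sigma(r)/r$ is nonincreasing and at most $1/N(1)$. The next two propositions show that $\sigma(r)$ is, roughly, the input amplitude needed to hold the state at norm $r$ for the worst $f\in\cF_k$.

\begin{proposition}[Estimate on balls]\label{prop:ball}
Let $q\in[1,\infty]$, let $(\fA,\fB)$ be $L^q$-ISS and let $0<\omega<1-m$. There is $C_0>0$, independent of $k$, with the following property. If $f\in\cF_k$, $u\in L^q_\loc(\Rp;U)$, and a mild solution satisfies $\|x\|\le R$ on $[s,t]$, then
\begin{equation}\label{eq:ball}
\|x(t)\|\le\ee^{-\omega(t-s)}\|x(s)\|+C_0N(k(R))\|u\|_{L^q(s,t)} .
\end{equation}
\end{proposition}

\begin{proof}
The class $\cF_k$ is invariant under forward time shifts, so we may take $s=0$. For $q<2$ the claim follows from Theorem \ref{thm:energy} and $N(k(R))\ge N(1)$.

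Let $q\ge2$ and $\kappa=k(R)$, and take $\lambda,z,Z$ from Lemma \ref{lem:layer}. Then
\[w:=x-z=T(\cdot)x_0+T*\big(f(\cdot,x)+\lambda z\big),\]
so \eqref{eq:lions} applies to $w$. Almost everywhere we have $\|x\|_\alpha\le\|w\|_V+Z$. By (F2), (F3) and Young's inequality,
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\|w\|^2+\|w\|_V^2
&=\Re\langle f(\cdot,x),x\rangle-\Re\langle f(\cdot,x),z\rangle+\lambda\Re\langle z,w\rangle\\
&\le m\|x\|_\alpha^2+\kappa\|x\|_\alpha\|z\|_\delta+\lambda\|z\|_{-1/2}\|w\|_V\\
&\le m(\|w\|_V+Z)^2+(\|w\|_V+Z)Z+Z\|w\|_V\\
&\le(1-\omega)\|w\|_V^2+C'Z^2 ,
\end{align*}
where $C'$ depends only on $m$ and $\omega$. Since $\|w\|\le\|w\|_V$, Lemma \ref{lem:layer} and H\"older's inequality give
\begin{align*}
\|w(t)\|^2&\le\ee^{-2\omega t}\|x_0\|^2+2C'\int_0^t\ee^{-2\omega(t-s)}Z(s)^2\dd s\\
&\le\ee^{-2\omega t}\|x_0\|^2+C''N(\kappa)^2\|u\|_{L^q(0,t)}^2 .
\end{align*}
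Finally, \eqref{eq:liniss} applied to the input $\ee^{-\lambda(t-\cdot)}u$ shows that $\|z(t)\|\lesssim\|u\|_{L^q(0,t)}$, uniformly in $\lambda$. Adding the bounds for $w(t)$ and $z(t)$ proves \eqref{eq:ball}.
\end{proof}

For the converse we look for states that draw energy from the boundary although their boundary values are small. The nonlinearity then only has to redistribute this energy.

\begin{proposition}[Worst-case nonlinearities]\label{prop:worst}
Suppose that $N\circ k$ is unbounded, and let $c\in[0,\frac1{64}]$. Then there are $f\in\cF_k^0$ and $R_0,C_1>0$ such that, for every $R\ge R_0$, the system \eqref{eq:sys} has a global regular solution with a smooth input and
\[\|x(t)\|=R\,\ee^{ct},\qquad\|u(t)\|_U\le C_1\,\sigma\big(\ee^{-2}\|x(t)\|\big),\qquad t\ge0 .\]
\end{proposition}

\begin{proof}
Write $Q(y)=\Re\langle\fA y,y\rangle$ for $y\in D(\fA)$. Let $\varepsilon\in(0,1]$, to be fixed in Step 3, and put $\kappa_j=\varepsilon k(\ee^{j-1})$ for integers $j\ge1$. Then $N(\kappa_j)\ge\varepsilon N(k(\ee^{j-1}))\to\infty$. Note also that $k$ is unbounded.

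\emph{Step 1: states that gain energy.} By the definition of $N$, there are $v_j\in U$ and a spectral projection $E_j$ of $H$ for a bounded interval such that $b_j=B_0v_j$ satisfies
\[\|E_j\psi_{\kappa_j}(H)b_j\|=1,\qquad\|v_j\|_U\le2/N(\kappa_j).\]
In particular $b_j\to0$ in $X_\alpha$. The vector $g_j=\psi_{\kappa_j}(H)^2E_jb_j\in X$ satisfies
\[\langle g_j,b_j\rangle=1,\qquad\|g_j\|_{-1/2}\le1,\qquad\|g_j\|_{-\delta}\le\kappa_j,\qquad\|H^{-1}g_j\|\le\|b_j\| .\]
Since $D(H)$ is dense in $V$, it follows that $g_j\to0$ weakly in $V'$. Put $y_j=b_j+\frac12A^{-1}g_j\in D(\fA)$. Then $\fA y_j=\frac12g_j$, $\fB y_j=v_j$ and $\|A^{-1}g_j\|_V\le1$. Hence
\[Q(y_j)=\tfrac12+\tfrac14\Re\langle g_j,A^{-1}g_j\rangle\ge\tfrac14 .\]
Moreover, $\|y_j\|_\alpha\le1$ for large $j$, $y_j\to0$ weakly in $X$, and $\fA y_j\to0$ weakly in $V'$. These bounds and limits survive a change of sign of any $y_j$. Choosing the signs inductively, we arrange that
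\[\Re\langle\fA y_j,y_{j+1}\rangle+\Re\langle\fA y_{j+1},y_j\rangle\ge0\qquad\text{for all }j .\]

\emph{Step 2: a path on the unit sphere.} Fix a smooth $\vartheta:[0,1]\to[0,\frac\pi2]$ which equals $0$ near $0$ and $\frac\pi2$ near $1$. For $s\in[j,j+1]$ let
\[y(s)=\cos(\vartheta(s-j))\,y_j+\sin(\vartheta(s-j))\,y_{j+1}.\]
This path is smooth and stays locally in a finite-dimensional subspace of $D(\fA)$. By Step 1,
\[Q(y(s))\ge\tfrac14,\qquad\|\fA y(s)\|_{-\delta}\le\varepsilon k(\ee^s),\qquad\|\fB y(s)\|_U\le\frac4{\varepsilon N(k(\ee^{s-2}))} .\]
Fix $y_*\in D(A)$ with $\|y_*\|_V^2=\frac18$, so that $Q(y_*)=-\frac18$. The terms $\langle y(s),y_*\rangle$, $\langle\fA y(s),y_*\rangle$ and $\langle Ay_*,y(s)\rangle$ tend to $0$ as $s\to\infty$. So there is $s_0$, depending on $\varepsilon$, such that for $s\ge s_0$
\[Q(y_*+y(s))\ge\tfrac1{16},\qquad\tfrac12\|y_*\|\le\|y_*+y(s)\|\le\|y_*+y(s)\|_\alpha\le2,\]
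and $\|y'(s)\|\le2\|\vartheta'\|_\infty$. The unit vectors $\phi(s)=(y_*+y(s))/\|y_*+y(s)\|$, $s\ge s_0$, therefore satisfy
\begin{equation}\label{eq:path}
\begin{aligned}
Q(\phi(s))&\ge\tfrac1{64},&\|\phi(s)\|_\alpha+\|\phi'(s)\|&\le K,\\
\|\fA\phi(s)\|_{-\delta}&\le K(1+\varepsilon k(\ee^s)),\quad&\|\fB\phi(s)\|_U&\le\frac K{\varepsilon N(k(\ee^{s-2}))},
\end{aligned}
\end{equation}
with a constant $K\ge1$ that depends only on $y_*$ and $\vartheta$.

\emph{Step 3: the nonlinearity.} Let $h=c(\phi+\phi')-\fA\phi$, a smooth $X$-valued function of $s$. Since $\Re\langle\phi',\phi\rangle=0$, we have $\Re\langle h,\phi\rangle=c-Q(\phi)\le0$. Define $S=S(s)\in\cL(X)$ by
\[Sx=\langle x,\phi\rangle h-\langle x,h\rangle\phi+\langle\phi,h\rangle\langle x,\phi\rangle\phi .\]
Then $S\phi=h$ and $\Re\langle Sx,x\rangle=\Re\langle\phi,h\rangle\,|\langle x,\phi\rangle|^2\le0$. By \eqref{eq:path},
\[\|S(s)x\|_{-\delta}\le(2+K)\|h(s)\|_{-\delta}\|x\|_\alpha\le(2+K)\big(1+2K+K\varepsilon k(\ee^s)\big)\|x\|_\alpha .\]
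Choose $\varepsilon=1/(2K(2+K))$, and then enlarge $s_0$ so that $k(\ee^{s_0})\ge2(2+K)(1+2K)$. Now $\|S(s)x\|_{-\delta}\le k(\ee^s)\|x\|_\alpha$ for $s\ge s_0$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,s_0+1]$ and $\chi=1$ on $[s_0+2,\infty)$. Put
\[f(x)=\chi(\log\|x\|)\,S(\log\|x\|)\,x\quad\text{if }\|x\|>\ee^{s_0},\qquad f(x)=0\quad\text{otherwise}.\]
Then $f\in\cF_k^0$.

For $R\ge R_0:=\ee^{s_0+2}$ and $s=\log R+ct$, let $x(t)=\ee^s\phi(s)$ and $u=\fB x$. We find
\[\dot x=c\,\ee^s(\phi+\phi')=\ee^s(\fA\phi+h)=\fA x+f(x)=A_{-1}x+Bu+f(x).\]
So $x$ solves \eqref{eq:sys} classically, and it is a regular mild solution. The bound on $u$ is the last inequality in \eqref{eq:path}.
\end{proof}

To state the main result, put
\[\Gamma_q(R)=\Big(\int_0^R\sigma(r)^q\,\frac{\mathrm dr}r\Big)^{1/q}\quad(q<\infty),\qquad\Gamma_\infty(R)=\sigma(R).\]
These functions are continuous, $\Gamma_q(R)\le R/N(1)$, and \eqref{eq:crit} says that $\Gamma_q(R)\to\infty$ as $R\to\infty$. In that case
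\[\gamma_q(\rho)=\max\{R\ge0:\Gamma_q(R)\le\rho\}\]
is finite and nondecreasing, and it tends to $0$ as $\rho\to0$. Hence it is dominated by a function of class $\mathcal K$. For $q<\infty$ it is the inverse of $\Gamma_q$.

\begin{theorem}\label{thm:main}
Let $(\fA,\fB)$ be a coercive boundary control system, let $\alpha,\delta$ satisfy \eqref{eq:exp}, and let $m\in[0,1)$. For every growth function $k$ and every $q\in[1,\infty]$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $(\fA,\fB,f)$ is $L^q$-ISS for every $f\in\cF_k$.
\item $(\fA,\fB,f)$ is $L^q$-ISS for every $f\in\cF_k^0$.
\item $(\fA,\fB)$ is $L^q$-ISS and \eqref{eq:crit} holds.
\end{enumerate}
In this case there are $C,\omega_1>0$ and a continuous nondecreasing function $M$ such that, for all $f\in\cF_k$, every mild solution with $u\in L^q_\loc(\Rp;U)$ satisfies
\begin{equation}\label{eq:main}
\|x(t)\|\le M(\|x_0\|)\,\ee^{-\omega_1t}\|x_0\|+\gamma_q\big(C\|u\|_{L^q(0,t)}\big).
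\end{equation}
The gain is optimal up to constants: there are $f\in\cF_k^0$ and $c_1>0$ such that every gain $\gamma$ of $(\fA,\fB,f)$ satisfies $\gamma(\rho)\ge\frac12\gamma_q(c_1\rho)$ for all large $\rho$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\emph{(iii) implies \eqref{eq:main} and (i).} By Lemma \ref{lem:exist} it suffices to prove \eqref{eq:main}. Fix $\omega$ and $C_0$ as in Proposition \ref{prop:ball}. Consider a mild solution on $[0,t_*]$, and let $r=\|x_0\|$ and $\rho=\|u\|_{L^q(0,t_*)}$. We estimate $\|x(t_*)\|$, and evaluate $x$ only at times in $[0,t_*]$. If $\rho=0$, then \eqref{eq:ball} gives the claim, so let $\rho>0$. Recall that $N(k(R))=R/\sigma(R)$.

\emph{The case $q<\infty$.} We first show that, with $C=2/N(1)+4C_0$,
\begin{equation}\label{eq:ugs}
\|x(t)\|\le\gamma_q\big(C\max\{\|x(s)\|,\rho\}\big),\qquad s\le t .
\end{equation}
Put $r_j=2^j\max\{\|x(s)\|,\rho\}$. Let $J\ge0$ be minimal with $\|x(t)\|<r_{J+1}$. Set $t_0=s$, and for $1\le j\le J$ let $t_j$ be the first time after $s$ at which $\|x\|=r_j$. Applying \eqref{eq:ball} on $[t_{j-1},t_j]$ with $R=r_j$ gives
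\[\sigma(r_j)\le2C_0\|u\|_{L^q(t_{j-1},t_j)} .\]
On $[r_j,r_{j+1}]$ we have $\sigma\le2\sigma(r_j)$. Summing the $q$-th powers over $j$ yields
\[\Gamma_q(r_{J+1})\le\Gamma_q(r_1)+4C_0\rho\le Cr_0,\]
which proves \eqref{eq:ugs}.

If $r\le\rho$, then \eqref{eq:ugs} implies \eqref{eq:main}. Let $r>\rho$. Then $\|x\|\le\gamma_q(Cr)$ throughout. With $G=C_0N(k(\gamma_q(Cr)))$ we obtain
\begin{equation}\label{eq:G}
\|x(t)\|\le\ee^{-\omega(t-s)}\|x(s)\|+G\|u\|_{L^q(s,t)},\qquad s\le t .
\end{equation}
Define $t'$, $\tau$ and $L$ by $r\ee^{-\omega t'}=\rho$, $\ee^{\omega\tau}=2+2G$ and $L=\lceil(2G)^q\rceil$. By \eqref{eq:G}, $\|x(t)\|\le(1+G)\rho$ for $t\ge t'$.

Suppose that $t_*\ge t'+L\tau$. On one of the $L$ consecutive intervals of length $\tau$ that follow $t'$, the $L^q$-norm of $u$ is at most $\rho/(2G)$. At its right endpoint \eqref{eq:G} gives $\|x\|\le\rho$. Hence $\|x(t_*)\|\le\gamma_q(C\rho)$ by \eqref{eq:ugs}.

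Suppose instead that $t_*<t'+L\tau$. Then $\rho\le(2+2G)^Lr\ee^{-\omega t_*}$, and \eqref{eq:G} with $s=0$ gives
\[\|x(t_*)\|\le M(r)\,r\ee^{-\omega t_*},\qquad M(r)=1+G\,(2+2G)^{1+(2G)^q}.\]
As $G$ is continuous and nondecreasing in $r$, \eqref{eq:main} follows.

\emph{The case $q=\infty$.} Let $R_*=\gamma_\infty(8C_0\rho)>0$ and define $\tau$ by $\ee^{\omega\tau}=4$. For $R\ge R_*$ we have $\sigma(R)\ge8C_0\rho$, so the last term in \eqref{eq:ball} is at most $R/8$. Consequently, if $\|x(s)\|\le R/2$, then $\|x\|$ never reaches $R$ after time $s$, and $\|x(s+\tau)\|\le R/4$. Apply this with $s=j\tau$ and $R=\max\{2^{1-j}r,R_*\}$, successively for $j=0,1,\dots$. The result is
\[\|x(t_*)\|\le4r\ee^{-\omega t_*/2}+\gamma_\infty(8C_0\rho).\]

\emph{(ii) implies (iii) and the optimality of the gain.} Since $0\in\cF_k^0$, homogeneity gives \eqref{eq:liniss} for smooth inputs. Thus $(\fA,\fB)$ is $L^q$-ISS. If $N\circ k$ is bounded, then \eqref{eq:crit} holds and $\gamma_q(\rho)\asymp\rho$. In this case $f=0$ shows optimality, because $B\ne0$ forces every gain of the linear system to be at least linear.

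Let $N\circ k$ be unbounded. Take $f$ from Proposition \ref{prop:worst}, with $c=\frac1{64}$ if $q<\infty$ and $c=0$ if $q=\infty$. Let $\beta,\gamma$ be as in \eqref{eq:iss} for this $f$. If $q<\infty$, consider the solution with $\|x(t)\|=R_0\ee^{ct}$. A change of variables gives
\[\|u\|_{L^q(0,t)}\le C_1c^{-1/q}\,\Gamma_q(\|x(t)\|)\le64\,C_1\Gamma_q(\|x(t)\|).\]
Hence $R\le\beta(R_0,0)+\gamma(64\,C_1\Gamma_q(R))$ for all $R\ge R_0$. If $q=\infty$, consider the solution of constant norm $\ee^2R$ and let $t\to\infty$ in \eqref{eq:iss}. This gives $\ee^2R\le\gamma(C_1\sigma(R))$ for $R\ge R_0$. In both cases
\[R\le2\gamma\big(64\,C_1\Gamma_q(R)\big)\qquad\text{for all large }R .\]
Therefore $\Gamma_q(R)\to\infty$, which is \eqref{eq:crit}. Taking $R=\gamma_q(c_1\rho)$ with $c_1=1/(64\,C_1)$ gives the lower bound on $\gamma$.
\end{proof}

\begin{rem}[General data]\label{rem:rough}
Suppose that (iii) holds and that $f\in\cF_k$ satisfies, for each $R>0$,
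\begin{equation}\label{eq:lip}
\|f(t,x)-f(t,y)\|_{-\delta}\le L_R\big(\|x-y\|_\alpha+(\|x\|_\alpha+\|y\|_\alpha)\|x-y\|\big)
\end{equation}
whenever $t,\|x\|,\|y\|\le R$. Then all $(x_0,u)\in X\times L^q_\loc(\Rp;U)$ have a unique global mild solution.

To see this, let $\cE_\alpha=C([0,\tau];X)\cap L^2(0,\tau;X_\alpha)$ with $\tau\le1$. Estimate \eqref{eq:liniss} implies that $\Phi u$ is continuous in $X$. For $q<\infty$ this follows by density, and for $q=\infty$ it is \cite[Corollary 1.2]{APS26}. By \eqref{eq:lions} and Lemmas \ref{lem:energy} and \ref{lem:layer},
\[\|T(\cdot)x_0+\Phi u\|_{\cE_\alpha}\lesssim\|x_0\|+\|u\|_{L^q(0,\tau)} .\]
By \eqref{eq:lip}, the map $x\mapsto f(\cdot,x)$ is Lipschitz from bounded subsets of $\cE_\alpha$ to $L^2(0,\tau;X_{-\delta})$. By \eqref{eq:smooth}, convolution with $T$ maps this space to $\cE_\alpha$ with norm $O(\tau^{1/2-\delta})$. The contraction principle gives a unique local solution. Its existence time depends only on bounds for the initial time and for the norms of the data, so \eqref{eq:main} makes it global.
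\end{rem}

\begin{corollary}\label{cor:two}
Let $(\fA,\fB)$ be $L^q$-ISS.
\begin{enumerate}[label=(\alph*)]
\item If $k$ is bounded, then $(\fA,\fB,f)$ is $L^q$-ISS with a linear gain for all $f\in\cF_k$.
\item The system $(\fA,\fB,f)$ is $L^q$-ISS for all $f\in\bigcup_k\cF_k$ if and only if $B\in\cL(U,X_{-1/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $k$ or $N$ is bounded, then $\sigma(r)\asymp r$. If $N$ is unbounded, there is a growth function with $N(k(r))\ge r^2$, and for it \eqref{eq:crit} fails.
\end{proof}

\begin{corollary}[Critical growth]\label{cor:power}
Let $\alpha<\theta<\frac12$ and $\|B_\lambda\|_{\cL(U,X)}\asymp\lambda^{-\theta}$ for large $\lambda$. Let $k(r)=k_0(1+r)^{p-1}$ with $k_0,p\ge1$, and put
\[p_*=1+\frac{1-2\delta}{1-2\theta}.\]
\begin{enumerate}[label=(\alph*)]
\item If $p<p_*$ and $1/\theta<q\le\infty$, then every $f\in\cF_k$ gives an $L^q$-ISS system, with gain $C(\rho+\rho^{(p_*-1)/(p_*-p)})$.
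\item If $p=p_*$ and $1/\theta<q<\infty$, then every $f\in\cF_k$ gives an $L^q$-ISS system, with gain $(\exp(C\rho^q)-1)^{1/q}$. For some $f\in\cF_k^0$ the system is not $L^\infty$-ISS.
\item If $p>p_*$, then for some $f\in\cF_k^0$ there is an exponentially growing solution with an exponentially decaying input. This system is not $L^q$-ISS for any $q$.
\end{enumerate}
The positive assertions need only the upper bound on $\|B_\lambda\|_{\cL(U,X)}$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:theta}, the linear system is $L^q$-ISS for $q>1/\theta$, and
\[\sigma(r)\asymp r(1+r)^{-(p-1)/(p_*-1)}.\]
The lower bound on $\sigma$ uses only the upper bound on $B_\lambda$. For $p<p_*$ it follows that $\Gamma_q(R)\asymp\min\{R,R^{(p_*-p)/(p_*-1)}\}$. For $p=p_*$, the function $\sigma$ is bounded and $\Gamma_q(R)^q\asymp\log(1+R^q)$ if $q<\infty$. So Theorem \ref{thm:main} gives (a) and (b). Part (c) is Proposition \ref{prop:worst} with $c=\frac1{64}$.
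\end{proof}

In the examples, $\Omega\subset\R^n$ is a bounded smooth domain with outer normal $\nu$. We use the trace inequality $\|w\|_{L^2(\partial\Omega)}^2\lesssim\|w\|_{L^2}\|w\|_{H^1}$. Since $A^*$ is dissipative, duality gives
\begin{equation}\label{eq:dual}
\|B_\lambda\|_{\cL(U,X)}=\sup_{0\ne w\in D(A^*)}\frac{\|B^*w\|}{\|(\lambda-A^*)w\|}\asymp\sup_{0\ne w\in D(A^*)}\frac{\|B^*w\|}{\lambda\|w\|+\|A^*w\|}.
\end{equation}

\begin{example}[Parabolic systems with Dirichlet input]\label{ex:dir}
Let $X=L^2(\Omega;\C^d)$ and $U=L^2(\partial\Omega;\C^d)$, and let $D\in\C^{d\times d}$ have positive definite Hermitian part. Consider
\[\partial_tx=D\Delta x+f(x)\quad\text{in }\Omega,\qquad x=u\quad\text{on }\partial\Omega .\]
Here $V=H^1_0$, $D(A)=H^2\cap H^1_0$, $B_0$ is the harmonic extension and $D(\fA)=D(A)+B_0U$. After a change of the time unit the system is coercive. Green's formula gives $B^*w=-D^*\partial_\nu w$, and the trace inequality gives $\|\partial_\nu w\|_{L^2(\partial\Omega)}\lesssim\|w\|^{1/4}\|w\|_{H^2}^{3/4}$. By \eqref{eq:dual} and elliptic regularity, $\|B_\lambda\|\lesssim\lambda^{-1/4}$. For the reverse bound, insert $w=\varphi(\sqrt\lambda\operatorname{dist}(\cdot,\partial\Omega))$, where $\varphi\in C_c^\infty(\R;\C^d)$, $\varphi(0)=0$ and $\varphi'(0)\ne0$. For large $\lambda$ the numerator in \eqref{eq:dual} is of order $\lambda^{1/2}$ and the denominator is $O(\lambda^{3/4})$. Thus Corollary \ref{cor:power} applies for $\alpha<\frac14$, with
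\[\theta=\tfrac14,\qquad p_*=3-4\delta .\]

The choice $\alpha=\delta=0$ proves the claims about \eqref{eq:rod}. A critical example is the Hartree term $f(x)=i(W*|x|^2)x$, where the convolution is in space and $W\in L^\infty(\R^n)$ is real. It gives an $L^q$-ISS system for all $4<q<\infty$.

Pointwise nonlinearities $f(x)=F\circ x$ are covered as follows. Suppose that $F(0)=0$, $\Re\langle F(\zeta),\zeta\rangle\le0$ and $|F(\zeta)-F(\zeta')|\lesssim(1+|\zeta|+|\zeta'|)^{p-1}|\zeta-\zeta'|$ on $\C^d$. If $n(p-1)\le4(\alpha+\delta)$, then H\"older's inequality and the Sobolev embedding of $X_s\subset H^{2s}$ give
\[\|f(x)-f(y)\|_{-\delta}\lesssim(1+\|x\|+\|y\|)^{p-1}\|x-y\|_\alpha .\]
Take $\alpha$ close to $\frac14$, with $\delta=\frac18$ if $n=1$ and $\delta=\alpha$ if $n\ge2$. We obtain $L^q$-ISS for all $q\in(4,\infty]$ whenever $1\le p<\min\{\frac52,1+\frac2n\}$. No comparison principle is required.
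\end{example}

\begin{example}[Heat equation with Neumann input]
Let $\fA=\Delta-1$, $\fB=\partial_\nu$, $X=L^2(\Omega)$, $U=L^2(\partial\Omega)$ and $V=H^1(\Omega)$. Then $B^*$ is the trace operator, and $\|B^*w\|\lesssim\|w\|^{3/4}\|Aw\|^{1/4}$. So \eqref{eq:theta} holds with $\theta=\frac34$. By Lemmas \ref{lem:theta} and \ref{lem:energy}, Theorem \ref{thm:energy} applies for all $q\in[\frac43,\infty]$, with $\alpha=\frac12$ and $\delta=0$. For $q\le2$ the Lyapunov function in its proof is $\|x\|^q$. This supplies the Lyapunov argument asked for in \cite[Remark 2.15]{Sch20}. For $f(x)=-|x|^2x$ and $n\le3$, every mild solution satisfies \eqref{eq:lingain}. For $n=1$ we also have $\|f(x)\|\lesssim\|x\|^2\|x\|_V$, so the theorem gives global existence as well.
\end{example}

\begin{example}[Kuramoto--Sivashinsky equation]
For $0\le\ell<4\pi^2$ consider, on $(0,1)$,
\begin{gather*}
\partial_tx=-\partial_\xi^4x-\ell\,\partial_\xi^2x-x\,\partial_\xi x,\\
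x(0,t)=x(1,t)=0,\qquad(\partial_\xi x(0,t),\partial_\xi x(1,t))=u(t).
\end{gather*}
For this equation with a distributed input, see \cite{HMWDH25}. We take $X=L^2(0,1)$, $U=\C^2$ and $V=H^2_0$. The inequality $\|w''\|^2\ge4\pi^2\|w'\|^2$ on $V$ makes the system coercive after a change of the time unit. By interpolation, $X_{1/4}=H^1_0$, see \cite{LM72}. Integration by parts and the Gagliardo--Nirenberg inequality give
\[|B^*w|\lesssim\|w''\|_\infty\lesssim\|w\|^{3/8}\|w\|_{H^4}^{5/8},\]
so \eqref{eq:theta} holds with $\theta=\frac38$. We extend the nonlinearity to complex states by $f(x)=-\frac12\partial_\xi\big((\Re x)^2\big)$. On $H^1_0$ it satisfies $\Re\langle f(x),x\rangle=0$ and
\[\|f(x)-f(y)\|_{H^{-1}}\lesssim(\|x\|+\|y\|)\|x-y\|_{H^1}.\]
Thus $\alpha=\delta=\frac14$ and $p=2<3=p_*$. The equation is $L^q$-ISS for all $q\in(\frac83,\infty]$, with gain $C(\rho+\rho^2)$. By Remark \ref{rem:rough} this covers all $x_0\in L^2(0,1)$ and $u\in L^q_\loc$, without any smallness assumption.
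\end{example}

\section{Concluding remarks \& Outlook}

The final section of \cite{Sch20} asks whether Lyapunov arguments can establish ISS for systems that are not $L^2$-ISS. Proposition \ref{prop:ball} shows that an energy argument does so, once it is applied to the state minus a boundary layer. Theorem \ref{thm:main} shows that no other method can give $L^q$-ISS for a class $\cF_k$ on which this one fails. At critical growth, $L^q$-ISS holds for large finite $q$ but may fail for $q=\infty$. This cannot happen for linear systems, and it resembles the behaviour of bilinear ones \cite{Son98}.

Two limitations remain. First, \eqref{eq:crit} is necessary for a whole class, and the nonlinearities of Proposition \ref{prop:worst} are nonlocal. An individual equation can be ISS for reasons that (F2) and (F3) do not capture, such as a maximum principle. We do not know the optimal range of $p$ for pointwise nonlinearities and general matrices $D$ in Example \ref{ex:dir}. Second, (F3) allows arbitrary growth in $\|x\|$, but only linear growth in $\|x\|_\alpha$. For this reason Example \ref{ex:dir} does not include the pointwise cubic term. It would be interesting to know whether \eqref{eq:crit} remains the right condition when higher powers of $\|x\|_\alpha$ are admitted.

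\end{document}
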